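# Exact Simulation of Infinitely Wide Trace-class Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace-class neural network (TNN) has infinitely many hidden units in each layer, and its output depends on all of them. Existing algorithms for these priors therefore work with truncated networks. We show that truncation can be avoided. For any depth, any variance decay exponent $\alpha>1/2$, and activations including ReLU and tanh, we give an algorithm that evaluates the infinite network at adaptively chosen inputs and parameters. It halts almost surely, and its answers have exactly the correct joint law. For inputs from a fixed finite set, every moment of the cost of $T$ evaluations is polynomial in $T$. For ReLU the bound is also polynomial in the dimension, size and inverse separation of the inputs. As a consequence, the preconditioned Crank–Nicolson chain can be run on the infinite-dimensional parameter space itself, and exact posterior draws have finite expected cost. The algorithm inspects a few isolated units of very high index, and a lower bound shows that this is necessary.

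## 1. Introduction

Wide Bayesian neural networks with the classical scaling converge to Gaussian processes [15], whose finite-dimensional laws are easy to sample. Non-Gaussian limits are harder. Some have a tractable conditionally Gaussian representation [12], but deep stable networks, for example, are simulated through finite-width approximations [8]. The trace-class neural network (TNN) priors of Sell and Singh [19] are of this harder kind. Their weight variances decay like $(ij)^{-\alpha}$, and the infinite network exists for $\alpha>1/2$. They were designed so that the preconditioned Crank–Nicolson (pCN) chain [7] is well defined at infinite width, but every implementation we know of truncates them.

The cost of controlling the truncation error was studied by Chada, Jasra, Law and Singh [5], who use the widths $n_l=2^l$ as levels for multilevel Monte Carlo [10]. They obtain mean square error (MSE) $\mathcal O(\varepsilon^2)$ at cost $\mathcal O(\varepsilon^{-2})$ when $\alpha>3/2$, under boundedness assumptions which, as they note, exclude most applications. They leave smaller $\alpha$ open. Randomised truncation [1, 18] removes the bias from an average but does not produce samples. Retrospective methods [2, 17] do produce samples, when a decision involves finitely many variables of tractable law. In a TNN, the covariance of each layer is an infinite random series in the units of the layer below, and no finite computation determines it. This leads to a question which, to our knowledge, has not been considered:

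*Can a finite computation evaluate an infinitely wide trace-class network with no error at all?*

We show that it can. A block of low-index units determines each covariance up to a small relative error. A few randomly chosen units of high index then remove that error exactly, and those units are generated in the same way when they are requested. The main difficulty is that this step needs a guaranteed bound on all units of the layer below, including those that will never be computed. Each layer must therefore supply such a bound in advance, and the bound must not deteriorate as evaluations accumulate.

Several ingredients are known. The closest algorithm is Lu's Householder Dice [13], which simulates adaptive products with a *finite* Gaussian matrix, at a cost linear in its dimension. Like it, we use sequential Gaussian conditioning (see also [4]). Rejection with a Poisson number of coins is the device of [2], and is applied to Gaussian tilts with stochastic information in [6]. Random Neumann series go back to von Neumann and Ulam [9]. Sampling the extreme of an infinite sequence first comes from [14], and serves the purpose of the record-breakers in [3].

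### 1.1. Contributions

- We construct an exact simulator for deep TNNs, for every $\alpha>1/2$. Later evaluations may depend on earlier answers and are consistent with them.
- We bound all moments of its cost polynomially. The required conditioning of the covariance matrices is proved, not assumed.
- We obtain pCN without discretisation, and exact posterior draws. The canonical cost $\mathcal O(\varepsilon^{-2})$ follows for every $\alpha>1/2$, without bias and without the assumptions of [5].
- We show that a sampler which is exact given the hidden layer, and which builds complete truncated networks, has infinite expected cost when $\alpha\le3/4$. For every $\alpha$, some moment of its cost is infinite.

### 1.2. Outline

Section 2 describes the model and the simulation problem. Section 3 gives the algorithm and the main theorem. Section 4 proves the properties of TNN priors on which the theorem rests. Section 5 contains the applications and the lower bound, and Section 6 concludes. The main theorem is proved in Appendix A.

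## 2. Model Formulation

In this section we define the infinite network and say what it means to simulate it.

Fix an input dimension $n$, an output dimension $m$ and a depth $D\ge2$. Under the TNN prior $\overline\pi$ of [5], the weights and biases are independent, with $A_{ij,d}\sim\mathcal N(0,(ij)^{-\alpha})$ and $b_{i,d}\sim\mathcal N(0,i^{-\alpha})$. Put $\epsilon_i=i^{-\alpha/2}$ and write $A_{ij,d}=\epsilon_i\epsilon_j\theta_{ij,d}$ and $b_{i,d}=\epsilon_i\theta_{i0,d}$. Then $\theta$ is an array of independent standard normal variables. Starting from $\phi_0(x)=(1,\epsilon_1x_1,\dots,\epsilon_nx_n)$, the network with activation $\sigma$ is

$$
g_{d,i}=\sum_{j\ge0}\theta_{ij,d}\,\phi_{d-1,j},\qquad \phi_{d,0}=1,\qquad \phi_{d,i}=\epsilon_i\,\sigma(\epsilon_ig_{d,i})\quad(i\ge1). \tag{2.1}
$$

The series are summed in increasing $j$. The output is $f(x,\theta)=(\epsilon_ig_{D,i})_{i\le m}$.

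Given $N$ observations, the posterior is $\pi(d\theta)=\mathcal Z^{-1}\mathcal L(\theta)\overline\pi(d\theta)$. Here $\mathcal L\in(0,1]$ is an explicit function of the outputs at the $N$ data inputs. Up to a constant factor, Gaussian regression and softmax classification are of this form.

### 2.1. Queries

Let $\xi^1,\xi^2,\dots$ be independent draws from $\overline\pi$. A *query* $q=(c,x)$ asks for the network at the input $x$ and the parameter $\theta(c)=\sum_kc_k\xi^k$. In the $t$-th query $q_t=(c_t,x_t)$, we require $c_t$ to be a unit vector with nonnegative entries, supported on $\{1,\dots,t\}$. Taking $c_t=(1,0,\dots)$ throughout gives repeated evaluation of one network. Other choices give pCN proposals.

A *strategy* chooses $q_t$ as a measurable function of its own independent randomness and the values $g_{d,i}(q_r)$, $r<t$. We take the queries to be distinct, since a repeated query can be answered from memory.

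A *stage* is a pair $(t,d)$ with $t\ge1$ and $2\le d\le D$. Stages are ordered lexicographically. At stage $(t,d)$ define the positive semidefinite $t\times t$ matrices

$$
S_j=\big(\langle c_r,c_s\rangle\,\phi_{d-1,j}(q_r)\,\phi_{d-1,j}(q_s)\big)_{r,s\le t},\qquad K_{t,d}=\sum_{j\ge0}S_j. \tag{2.2}
$$

Proposition 4.1 shows that, given the past, $g_{d,i}(q_t)$ is distributed as the last coordinate of an $\mathcal N(0,K_{t,d})$ vector, conditioned on the other coordinates being $g_{d,i}(q_r)$, $r<t$. We must sample this law without knowing $K_{t,d}$.

We use the real-number model customary in exact simulation. Arithmetic operations, comparisons, integer parts, $\exp$, $\log$, $\sigma$ and uniform random variables each have unit cost.

## 3. Algorithm and Main Result

In this section we describe the simulator and state our main theorem. Throughout, $\kappa=\alpha-1/2$ and $n_l=2^l$.

### 3.1. Algorithm

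We first need infinitely many independent exponential variables, together with a bound on all of them. Let $E_0,E_1,\dots$ be independent standard exponentials. Let $I$ be independent of them, with $\mathbb P(I=i)=1/(i(i+1))$. Set

$$
\tilde E_i=\frac{E_0}{i(i+1)}+E_i\mathbf 1_{\{i\ne I\}},\qquad R_i=-50\log(1-e^{-\tilde E_i}),\qquad \Gamma=50^2\Big(1+\frac4\kappa+\log\big(1+E_0^{-1}\big)\Big)^2 .
$$

By Lemma A.1, the $R_i$ are independent exponentials of mean $50$, and

$$
\max(1,R_i)^2\le\Gamma\, i^\kappa\quad\text{for all } i\ge1. \tag{3.1}
$$

We call $(R_i)$ a sequence of *deadlines* with *certificate* $\Gamma$. The certificate, and any single deadline, can be generated at constant cost.

Next we need a scalar sampler. Suppose we can draw i.i.d. pairs $(\hat a,\hat b)\in[-\frac12,\frac12]^2$ with unknown mean $(a,b)$. By Lemma A.2, Algorithm 1 samples from the density proportional to $\exp(-z^2/2+az^2/2+bz)$. Its output always satisfies $|z|\le\max(1,R)$, so it can be bounded before the algorithm is run. Write $\omega(E)=E^2/4+E/2$.

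> **Algorithm 1** (Scalar sampler with a deadline)
>
> 1. **Input**: a deadline $R$ and a source of pairs $(\hat a,\hat b)$.
> 2. **Initialize**: generate the points $s_1<\dots<s_k$ of a Poisson process of rate $49/50$ on $(0,R)$. Set $s_0=0$.
> 3. **Iterate**: for $r=1,\dots,k$, put $E=s_r-s_{r-1}$, let $z=\pm E$ with a fair sign, and draw $P\sim\mathrm{Poisson}(2\omega(E))$. Toss $P$ coins, each using a fresh pair, with heads probability
> $$\frac12+\frac{\hat az^2/2+\hat bz}{2\omega(E)}.$$
> Toss one more coin, with heads probability
> $$e^{-(E-3)^2/4}-\tfrac1{49}\,e^{E+2\omega(E)}\mathbf 1_{\{P=0,\ E\le1\}}.$$
> If all coins show heads, return $z$.
> 4. **Default**: if nothing has been returned, return a uniform variable on $[-1,1]$.

Each stage $(t,d)$ receives its own independent sequence of deadlines, with certificate $\Gamma_{t,d}$. So does each first-layer column $(\xi^t_{ij,1})_{i\ge1}$, $0\le j\le n$, and $\Gamma_{t,1}$ denotes the sum of these $n+1$ certificates. When the entry $\xi^t_{ij,1}$ is first needed, it is generated by Algorithm 1, with $\hat a=\hat b=0$ and the $i$-th deadline of its column, and is stored. The values $g_{1,i}(q_t)$ are finite sums of such entries.

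When $q_t$ arrives, we compute

$$
\tau_{t,1}=\sum_{r\le t}|\phi_0(x_r)|^2,\qquad B_{t,d}=2\tau_{t,d}\sum_{r\le t}\Gamma_{r,d},\qquad \tau_{t,d+1}=t+(1+\kappa^{-1})B_{t,d}.
$$

We will prove that

$$
\sum_{r\le t}g_{d,i}(q_r)^2\le B_{t,d}\,i^\kappa\quad\text{for all }i\ge1. \tag{3.2}
$$

All other values are produced on request by Algorithm 2. Forming a matrix $S_j$ requests unit $j$ of the layer below.

> **Algorithm 2** (Exact evaluation of $g_{d,i}(q_t)$ for $d\ge2$)
>
> 1. **Input**: $(t,d,i)$. If the value is stored, return it. Otherwise obtain $X_-=(g_{d,i}(q_r))_{r<t}$.
> 2. **Head**: for $l=1,2,\dots$, form $H=\sum_{j=0}^{n_l}S_j$. If $H$ is nonsingular, compute its lower triangular Cholesky factor $L$, with leading $(t-1)\times(t-1)$ block $L_-$, and set
> $$u=L_-^{-1}X_-,\qquad \eta=\frac{B_{t,d-1}\operatorname{tr}(H^{-1})}{\kappa\,n_l^{\kappa}}.$$
> Stop at the first $l$ for which $H$ is nonsingular and $\eta(1+|u|^2)\le1/4$.
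> 3. **Tail**: obtain $z$ from Algorithm 1, using the $i$-th deadline of stage $(t,d)$. To produce a pair, draw $k\ge1$ with probability $2^{-k}$. Draw *probes* $J_s=\lceil n_lU_s^{-1/\kappa}\rceil$, $s\le k$, with independent uniform $U_s$. With $\varpi_j=n_l^\kappa\{(j-1)^{-\kappa}-j^{-\kappa}\}$, set
> $$\hat M_s=\varpi_{J_s}^{-1}L^{-1}S_{J_s}L^{-\top},\qquad \hat V=-(-2)^k\hat M_1\cdots\hat M_k,\qquad \hat a=\hat V_{tt},\qquad \hat b=\sum_{r<t}\hat V_{tr}u_r.$$
> 4. **Output**: store and return $\sum_{r<t}L_{tr}u_r+L_{tt}z$.

### 3.2. Mathematical Result

We use two assumptions. The second is needed only for the cost bound.

**(A1)** We have $\alpha>1/2$. Either $\sigma(z)=\max\{0,z\}$, or $\sigma$ is real analytic on $\mathbb R$ and not a polynomial, with $\sigma(0)=0$, $\sigma'(0)>0$ and $|\sigma'|\le1$.

**(A2)** The inputs are chosen from a finite set $\mathsf X_0$, and there is a fixed $\delta\in(0,1]$ such that the $k$-th distinct parameter queried is either $\xi^k$ or $\sqrt{1-\delta^2}\,\theta'+\delta\xi^k$, with $\theta'$ a parameter queried earlier.

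The analytic case of (A1) includes tanh. All choices in (A2) may be adaptive, and the evaluation of a single network is a special case. We measure the size of the problem as follows.

- For ReLU, let the points of $\mathsf X_0$ have norm at most $\rho$ and mutual distances at least $\Delta$. Put $\Lambda=T+n+\rho+\Delta^{-1}+\delta^{-1}$. Constants may depend only on $(\alpha,D,m)$.
- For analytic $\sigma$, put $\Lambda=T+1$. Constants may also depend on $(\sigma,\delta,\mathsf X_0)$.

**Theorem 3.1.** *Assume (A1).*

*(i) For every strategy, almost surely every call to Algorithm 2 halts. The array $(q_t,g_{d,i}(q_t))_{t,d,i}$ defined by the algorithm has the same law as the corresponding array for the infinite network (2.1).*

*(ii) Assume also (A2), and let $\mathrm{Cost}_T$ be the cost of returning the outputs for the first $T$ queries. There is a constant $\gamma$ such that, for all $T\ge1$ and $p\ge1$,*

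$$
\mathbb E[\mathrm{Cost}_T^{\,p}]^{1/p}\le(\Lambda p)^\gamma .
$$

The proof is in Appendix A.

## 4. Trace class priors

In this section we identify the law of each stage, and show that the matrices $K_{t,d}$ are invertible and polynomially conditioned. The section concerns the true network (2.1) only.

Let $\mathcal F_{t,d}$ be generated by the randomness of the strategy, the first-layer entries of all $\xi^k$, and the values at all stages before $(t,d)$. The matrix $K_{t,d}$ is $\mathcal F_{t,d}$-measurable.

**Proposition 4.1.** *Assume (A1). For every strategy and stage, $K_{t,d}$ is almost surely finite and positive definite. Given $\mathcal F_{t,d}$, the variables $g_{d,i}(q_t)$, $i\ge1$, are independent. The $i$-th has the law of $X_t$ given $X_r=g_{d,i}(q_r)$, $r<t$, where $X\sim\mathcal N(0,K_{t,d})$.*

*Proof.* The matrix $K_{t,d}$ is the Gram matrix of the vectors $v_r=c_r\otimes\phi_{d-1}(q_r)$. Also $g_{d,i}(q_r)=\xi_{d,i}(v_r)$, the series obtained by pairing the row $\xi_{d,i}=(\xi^k_{ij,d})_{k,j}$ with $v_r$. Let $\bar v_r$ be the Gram–Schmidt orthonormalisation of the $v_r$, and put $\zeta_{r,i}=\xi_{d,i}(\bar v_r)$.

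We use induction over stages, with the following additional hypothesis. Given the current $\sigma$-field, the rows of all layers $d\ge2$ are independent, and $\xi_{d,i}$ is distributed as

$$
\sum_r\zeta_{r,i}\bar v_r+\Big(\xi'-\sum_r\xi'(\bar v_r)\bar v_r\Big).
$$

Here $\xi'$ is a standard normal array, and the sums run over the directions already used in layer $d$.

Suppose that $v_1,\dots,v_t$ are linearly independent elements of $\ell^2$. Then $\zeta_{t,i}=\xi'(\bar v_t)$ converges almost surely and is standard normal. It is independent of $\mathcal F_{t,d}$ and of $\xi'-\sum_{r\le t}\xi'(\bar v_r)\bar v_r$. This gives the hypothesis at the next stage. It also gives the stated law, because $(g_{d,i}(q_r))_{r\le t}$ is the image of $(\zeta_{r,i})_{r\le t}$ under the Cholesky factor of $K_{t,d}$.

It remains to show that the $\phi_{d-1}(q_r)$, and hence the $v_r$, are square summable and linearly independent. We can write $g_{d-1,i}(q_r)=w_i\cdot z_r$, where the $w_i$ are i.i.d. standard normal vectors of finite dimension and the random vectors $z_r$ are nonzero and pairwise non-parallel:

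- For $d=2$, take $w_i=(\xi^k_{ij,1})_{k\le t,\,j\le n}$ and $z_r=c_r\otimes\phi_0(x_r)$. The $z_r$ are non-parallel because the queries are distinct, $\phi_{0,0}=1$, and the $c_r$ are nonnegative unit vectors.
- For $d>2$, take $w_i=(\zeta_{r,i})_{r\le t}$ from layer $d-1$, and let the $z_r$ be the rows of the Cholesky factor of $K_{t,d-1}$.

Almost surely $\sum_ii^{-2\alpha}|w_i|^2<\infty$, which gives square summability. Almost surely, too, the sequence $(w_i)$ is dense. The rest of the argument is deterministic.

Suppose $\sum_r\beta_r\phi_{d-1}(q_r)=0$ with $\beta_s\ne0$. Then $F(w)=\sum_r\beta_r\sigma(w\cdot z_r)$ vanishes at every point $\epsilon_iw_i$.

The function $F$ is not constant. To see this, differentiate it once along $z_s$ and, for each $r\ne s$, once in a direction orthogonal to $z_r$ but not to $z_s$. If $F$ were constant, this would give $\sigma^{(t)}=0$ as a distribution, and $\sigma$ would be a polynomial.

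Hence, for some $k$, the function $\epsilon^{-k}F(\epsilon\,\cdot)$ converges locally uniformly, as $\epsilon\downarrow0$, to a nonzero continuous function. The limit is $F$ itself for ReLU, and the leading Taylor term in the analytic case. Since $F(\epsilon_iw_i)=0$ and $(w_i)$ is dense, the limit vanishes everywhere. This is a contradiction. ∎

For the quantitative version, call a family of nonnegative random variables *moderate* if there is a constant $\gamma$ such that each member satisfies $\|Y\|_p\le(\Lambda p)^\gamma$ for all $p\ge1$. The following operations preserve this property, without any independence.

- **(M1)** Sums and products of two variables, and fixed positive powers. This follows from the inequalities of Minkowski and Hölder.
- **(M2)** Sums with a moderate number $W$ of terms, since $\sum_{j\le W}Y_j\le W^2\sum_jj^{-2}Y_j$.
- **(M3)** Maxima over at most $\exp(\Lambda^\gamma)$ variables, since $\|\max_jY_j\|_p\le e\max_j\|Y_j\|_{p\Lambda^\gamma}$.

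We use an elementary form of the small-ball method (compare [11]). Below, $C$ denotes a constant whose value may change.

**Lemma 4.2.** *Let $\psi_1,\psi_2,\dots$ be independent random vectors in $\mathbb R^T$, and let $k\ge1$ and $\Omega\ge\max(2,T)$. Suppose that, for all $j\ge\Omega$ and all unit vectors $\beta$,*

$$
\mathbb E|\psi_j|^2\le\Omega,\qquad \mathbb P(|\beta\cdot\psi_j|\ge j^{-k})\ge\Omega^{-1}.
$$

*Then $\lambda=\lambda_{\min}\big(\sum_jj^{-2\alpha}\psi_j\psi_j^\top\big)$ satisfies $\|1/\lambda\|_p\le(\Omega p)^{C}$ for all $p\ge1$, where $C=C(\alpha,k)$.*

*Proof.* We may take $p\ge2$. Fix an integer $\ell\ge\Omega$, consider the indices $\ell<j\le2\ell$, and put $h=(2\ell)^{-k}$. By Markov's inequality, all of these $\psi_j$ have norm at most $\ell^{p+1}$, except with probability $\ell^{-2p}$.

The unit sphere has a net of mesh $h/(2\ell^{p+1})$ with at most $\ell^{Cp\Omega}$ points. For a point $\beta$ of the net, the probability that $|\beta\cdot\psi_j|<h$ for all of these $j$ is at most $e^{-\ell/\Omega}$. For a suitable $C'$ and all $\ell\ge\ell_0=\lceil(\Omega p)^{C'}\rceil$, we have $\ell^{Cp\Omega}e^{-\ell/\Omega}\le\ell^{-2p}$.

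Outside these exceptional events, every unit vector $\beta$ has $|\beta\cdot\psi_j|\ge h/2$ for some such $j$. Then $\lambda\ge(2\ell)^{-2\alpha-2k}/4$. Thus $Y=\frac12(4\lambda)^{-1/(2\alpha+2k)}$ satisfies $\mathbb P(Y>\ell)\le2\ell^{-2p}$ for $\ell\ge\ell_0$, and so $\mathbb EY^p\le\ell_0^p+2^{p+1}$. Since $p$ is arbitrary, the claim follows. ∎

**Proposition 4.3.** *Assume (A1) and (A2). The variables $1/\lambda_{\min}(K_{t,d})$, $t\le T$, $2\le d\le D$, are moderate.*

*Proof.* By interlacing, it suffices to take $t=T$. There are at most $(2T|\mathsf X_0|)^T$ possible sequences of queries, and in the ReLU case $|\mathsf X_0|\le(1+2\rho/\Delta)^n$. By (M3), we may therefore fix a deterministic sequence.

Put $\psi_j=\big(\epsilon_j^{-1}\sigma(\epsilon_jg_{d-1,j}(q_r))\big)_{r\le T}$. Then

$$
\beta^\top K_{T,d}\,\beta=\sum_k\Big|\sum_r\beta_rc_{r,k}\,\phi_{d-1}(q_r)\Big|^2\ge|\beta|^2\,\lambda_{\min}\Big(\sum_jj^{-2\alpha}\psi_j\psi_j^\top\Big).
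$$

We check the hypotheses of Lemma 4.2 in three cases. Fix a unit vector $\beta$ and an index $s$ with $|\beta_s|\ge T^{-1/2}$. Recall that the standard normal density exceeds $0.24$ on $[-1,1]$.

*Case 1: $d=2$ and ReLU.* We isolate one kink, as in [16]. The vectors $z_r=c_r\otimes\phi_0(x_r)$ have norm at least one. The sine of the angle between any two of them is at least

$$
s_0=\min\{\delta,\ n^{-\alpha/2}\Delta/(1+\rho^2)\}.
$$

Indeed, of two distinct coefficient vectors, the later one has an entry at least $\delta$ where the earlier one vanishes. For distinct inputs, Lagrange's identity bounds the sine below by $|\phi_0(x)-\phi_0(x')|/(|\phi_0(x)||\phi_0(x')|)$.

Let $\hat z_r=z_r/|z_r|$ and $h=s_0/(2T)$. Decompose the first-layer row as $w^\perp+\zeta\hat z_s$, with $w^\perp\perp\hat z_s$. By a union bound, with probability at least $1/2$ we have $|w^\perp\cdot\hat z_r|>h$ for all $r\ne s$. On this event, and for $|\zeta|\le h$, the function $F(\zeta)=\beta\cdot\psi_j$ is an affine function plus $b\max(\zeta,0)$, where $|b|\ge T^{-1/2}$.

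Therefore $F(\zeta)+F(-\zeta)=2F(0)+b\zeta$ on $[0,h]$. It follows that $|F|\ge|b|h/8$ on a subset of $[-h,h]$ of length at least $h/2$. Hence

$$
\mathbb P\big(|\beta\cdot\psi_j|\ge h/(8\sqrt T)\big)\ge h/20 .
$$

Lemma 4.2 applies with $k=1$ and $\Omega=T(1+\rho^2)+20\sqrt T/h$.

*Case 2: $d=2$ and analytic $\sigma$.* For $b\in\mathbb R^{\mathsf X_0}$ and $w\in\mathbb R^{n+1}$, put $F_b(w)=\sum_xb_x\sigma(w\cdot\phi_0(x))$. As in the proof of Proposition 4.1, $F_b$ is nonconstant when $b\ne0$. By analyticity and finite dimension, there is $k_0$ such that $b\mapsto(\partial^\mu F_b(0))_{1\le|\mu|\le k_0}$ is injective. By continuity, there is $h_0\in(0,1]$ such that, for unit $b$ and $|w_0|\le h_0$, one of these derivatives at $w_0$ has modulus at least $1/C$.

For any real $y$ and $h\le h_0$, the function $v\mapsto y+F_b(w_0+hv)$ on the unit ball is thus within $Ch^{k_0+1}$ of a polynomial of degree at most $k_0$ that has a coefficient of modulus at least $h^{k_0}/C$. The supremum norm and the $C^1$ norm are both equivalent to the coefficient norm on such polynomials. So the polynomial has modulus at least $h^{k_0}/C$ on a subset of the ball of volume at least $1/C$. After decreasing $h_0$, we obtain, for a standard normal vector $Z$,

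$$
\mathbb P\big(|y+F_b(w_0+hZ)|\ge h^{k_0}/C\big)\ge1/C. \tag{4.1}
$$

The distinct coefficient vectors form the rows of a square matrix. By (A2), each row of its inverse has at most two nonzero entries, each of modulus at most $1/\delta$. Their Gram matrix is therefore at least $\nu^2I$, where $\nu^2=\delta^2/(2T)$.

Consequently, row $j$ of the first layer of $\theta(c_s)$ can be written as $w'+\nu Z$, with $Z$ independent of $w'$ and of the corresponding rows of the other parameters. For $j\ge C$, we have $\epsilon_j\nu\le h_0$, and $|\epsilon_jw'|\le h_0$ with probability at least $1/2$.

The queries with parameter $\theta(c_s)$ contribute $\epsilon_j^{-1}F_b(\epsilon_jw'+\epsilon_j\nu Z)$ to $\beta\cdot\psi_j$, where $|b|\ge T^{-1/2}$. The other queries do not involve $Z$. By (4.1),

$$
\mathbb P\big(|\beta\cdot\psi_j|\ge T^{-1/2}(\nu\epsilon_j)^{k_0}/C\big)\ge1/C .
$$

Lemma 4.2 applies with $k=1+\alpha k_0/2$ and $\Omega=CT^{k_0+1}$.

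*Case 3: $d>2$.* Condition on $K_{T,d-1}$, and let $\lambda$ and $\tau$ be its smallest eigenvalue and its trace. By induction on $d$, $1/\lambda$ is moderate. So is $\tau$, because for a fixed query $|\phi_{d'}|^2\le1+|\phi_{d'-1}|^2\sum_ii^{-2\alpha}Z_i^2$ with standard normal $Z_i$.

The vectors $(g_{d-1,j}(q_r))_{r\le T}$ are conditionally i.i.d. $\mathcal N(0,K_{T,d-1})$. Write the $s$-th coordinate as $g'+\sqrt\lambda Z$, with $Z$ standard normal and independent of $g'$ and of the other coordinates. Choose $r_0>0$ such that $\sigma'\ge r_0$ on $(0,r_0)$, and suppose that $2\epsilon_j\sqrt\tau\le r_0$.

With probability at least $1/3$, we have $g'\in[0,\sqrt\tau]$. On this event, $\beta\cdot\psi_j$ is monotone in $Z\in(0,1)$, with slope of modulus at least $h=r_0\sqrt{\lambda/T}$. Its modulus is then at least $h/4$ on a subset of $(0,1)$ of length at least $1/2$. Thus $\mathbb P(|\beta\cdot\psi_j|\ge h/4\mid K_{T,d-1})\ge1/25$.

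Lemma 4.2 applies conditionally, with $k=1$ and the moderate variable

$$
\Omega=25+T+\tau+4/h+(2\sqrt\tau/r_0)^{2/\alpha}.
$$

Taking expectations completes the induction. ∎

## 5. Applications and a Lower Bound

In this section we apply Theorem 3.1 to posterior computation, and then show why nested truncations cannot replace the probes of Algorithm 2.

### 5.1. Posterior Simulation

**Corollary 5.1.** *Assume (A1), and fix the data and finitely many test inputs.*

*(i) Consider the pCN Metropolis chain for the infinite-width posterior $\pi$, started from the prior. Its first $k$ acceptance decisions, and the outputs of its states at the data and test inputs, can be simulated exactly at expected cost polynomial in $k$.*

*(ii) An exact draw from $\pi$ can be generated at expected cost at most $C/\mathcal Z$. The drawn network can afterwards be evaluated exactly at further, adaptively chosen, inputs.*

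*(iii) For each input $x$, $\mathbb E_\pi[f(x,\theta)]$ has an unbiased estimator with MSE $\mathcal O(\varepsilon^2)$ and expected cost $\mathcal O(\varepsilon^{-2})$.*

*Proof.* (i) From the state $\theta$, the chain proposes $\theta^*=\sqrt{1-\delta^2}\,\theta+\delta\xi$ with a fresh prior draw $\xi$. It accepts with probability $\min\{1,\mathcal L(\theta^*)/\mathcal L(\theta)\}$. This is a strategy satisfying (A2), where $\mathsf X_0$ consists of the data and test inputs and $T=(k+1)|\mathsf X_0|$.

(ii) Run independent copies of the simulator on the data inputs. Accept each with probability $\mathcal L$, and keep the memory of the first accepted copy. By Theorem 3.1(i), its past and future answers have the law of the infinite network conditioned on acceptance, which is the posterior law. Theorem 3.1(ii) and Wald's identity give the cost.

(iii) Include $x$ among the inputs in (ii), and average $\lceil\varepsilon^{-2}\rceil$ independent draws. The variance of one draw is at most $\mathcal Z^{-1}\mathbb E_{\overline\pi}|f(x,\theta)|^2<\infty$. ∎

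**Remark 5.2** (Sequential Monte Carlo). A tempered sequential Monte Carlo sampler with pCN mutations of fixed step size also satisfies (A2), since resampling only selects earlier parameters. It can therefore be run at infinite width, at expected cost polynomial in the number of particles and moves.

### 5.2. Nested Truncations

Take $D=2$, $m=1$ and a single input $x$. Let $w_j\in\mathbb R^{n+1}$ be the rows of the first layer. Consider any algorithm that has its own independent randomness, inspects finitely many rows, and returns a variable $F$ with the same conditional law as $f(x,\theta)$ given $(w_j)_{j\ge1}$. Algorithm 2 is exact in this conditional sense. In place of certificates, we reveal all the norms $|w_j|$ free of charge.

**Proposition 5.3.** *Assume (A1). For any such algorithm, the largest inspected index $J^*$ satisfies*

$$
\mathbb P(J^*>\ell)\ge C^{-1}\ell^{1/2-2\alpha}
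$$

*for all large $\ell$. In particular, $\mathbb E[(J^*)^p]=\infty$ for $p\ge2\alpha-1/2$.*

*Proof.* Given the rows, $F\sim\mathcal N(0,K)$, where $K=1+\sum_jj^{-2\alpha}\psi_j^2$ and $\psi_j=\epsilon_j^{-1}\sigma(\epsilon_jw_j\cdot\phi_0(x))$. Resample the directions of the rows $j>\ell$, keeping their norms, and mark the resulting quantities with a tilde. Run the algorithm on both arrays with the same randomness. Then $F=\tilde F$ on $\{J^*\le\ell\}$. Since $\mathbb E[\cos F\mid (w_j)]=e^{-K/2}$,

$$
\mathbb E|e^{-K/2}-e^{-\tilde K/2}|\le\mathbb E|\cos F-\cos\tilde F|\le2\,\mathbb P(J^*>\ell). \tag{5.1}
$$

The variables $\psi_j^2-\tilde\psi_j^2$, $j>\ell$, are independent and symmetric, with bounded fourth moments. By dominated convergence, their variances tend to a positive limit. So $K-\tilde K$ has second moment of order $\ell^{1-4\alpha}$ and fourth moment $\mathcal O(\ell^{2-8\alpha})$.

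By the Paley–Zygmund inequality, $|K-\tilde K|\ge\ell^{1/2-2\alpha}/C$ with probability at least $1/C$. By Markov's inequality, $K$ and $\tilde K$ are both below a large constant except with probability $1/(2C)$. The left side of (5.1) is therefore at least a constant multiple of $\ell^{1/2-2\alpha}$. ∎

A sampler that builds complete truncated networks pays at least $J^*$, however it chooses the level. Its expected cost is thus infinite for $\alpha\le3/4$. Algorithm 2 also reaches very high indices, but it skips the units in between.

## 6. Conclusion

We have shown that a deep TNN can be evaluated exactly and adaptively for every $\alpha>1/2$, although its covariances are never computed. The pCN chain for such a network is therefore a finite algorithm, with no discretisation parameter.

These are complexity results in exact real arithmetic, and we report no experiments. The exponent $\gamma$ from our proof grows with the depth and as $\alpha\downarrow1/2$. For tanh, we have not controlled its dependence on the inputs. The factor $1/\mathcal Z$ in Corollary 5.1(ii) is typically exponential in the number of observations, and we make no claim about the mixing time of pCN. Two natural next steps are to make the cost of the chain linear in its length, and to simulate gradients, which would require products with the transposes of the infinite weight matrices.

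## Appendix A. Proofs for Theorem 3.1

The proof uses two lemmas, which are given after it.

*Proof of Theorem 3.1(i).* Give each first-layer entry and each triple $(t,d,i)$ its own independent stream of uniform variables. Every value is then a function of these streams, the deadline constructions and the randomness of the strategy. It does not depend on the order of the calls. We may therefore argue as if all values were computed, stage by stage.

By Lemmas A.1 and A.2, the first-layer entries are independent standard normal variables. The bound (3.2) for $d=1$ follows from (3.1) and the Cauchy–Schwarz inequality. For $d\ge2$, put $X=(g_{d,i}(q_r))_{r\le t}$ and $Q_{t,i}=X^\top K_{t,d}^{-1}X$, with $Q_{0,i}=0$. We prove by induction over stages that all calls halt, that the joint law is correct, and that both (3.2) and

$$
Q_{t,i}\le2\,i^\kappa\sum_{r\le t}\Gamma_{r,d} \tag{A.1}
$$

hold for all $i$.

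Fix a stage $(t,d)$, and write $K=K_{t,d}$ and $B=B_{t,d-1}$. Let $\mathcal G$ be generated by all the randomness of the strategy, the first layer and the earlier stages. The earlier stages have the correct law, so $K\succ0$ almost surely by Proposition 4.1. Since $|\sigma(z)|\le|z|$ and $2\alpha-\kappa=1+\kappa$, the bound (3.2) for layer $d-1$ gives

$$
\operatorname{tr}S_j\le Bj^{-1-\kappa}\ \ (j\ge1),\qquad \operatorname{tr}K\le\tau_{t,d},\qquad \operatorname{tr}(K-H)\le\frac{B}{\kappa n_l^\kappa}. \tag{A.2}
$$

*Halting.* Let $\lambda=\lambda_{\min}(K)$, and suppose that $B/(\kappa n_l^\kappa)\le\lambda/\{16t(1+Q_{t-1,i})\}$. Then $H\succeq K/2$, so $\operatorname{tr}(H^{-1})\le2t/\lambda$ and $|u|^2\le2Q_{t-1,i}$. The test in step 2 is therefore passed. Hence the selected level satisfies

$$
n_l\le2+2\left(\frac{16\,tB\,(1+Q_{t-1,i})}{\kappa\lambda}\right)^{1/\kappa}. \tag{A.3}
$$

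Step 3 makes finitely many probes, so the call halts.

*Law.* The quantities $l$, $L$, $u$ and $\eta$ are $\mathcal G$-measurable, and we condition on $\mathcal G$. A probe equals $j>n_l$ with probability $\varpi_j$, and

$$
\kappa n_l^\kappa j^{-1-\kappa}\le\varpi_j\le\kappa n_l^\kappa(j-1)^{-1-\kappa}. \tag{A.4}
$$

By (A.2), $0\preceq\hat M_s\preceq\eta I$. The mean of $\hat M_s$ is $M=L^{-1}(K-H)L^{-\top}$. Thus

$$
K=L(I+M)L^\top,\qquad H\preceq K\preceq(1+\eta)H. \tag{A.5}
$$

Moreover $\|\hat V\|\le(2\eta)^k\le2\eta$, and

$$
V:=\mathbb E\hat V=\sum_{k\ge1}(-1)^{k-1}M^k=I-(I+M)^{-1}.
$$

The test in step 2 ensures that $|\hat a|\le2\eta\le1/2$ and $|\hat b|\le2\eta|u|\le1/2$. By Lemma A.2, $z$ has density proportional to

$$
\exp\Big(-\frac{z^2}2+\frac{V_{tt}z^2}2+z\sum_{r<t}V_{tr}u_r\Big).
$$

This is the law of the last coordinate of an $\mathcal N(0,I+M)$ vector, given that the others equal $u$. Since $L$ is lower triangular, (A.5) shows that step 4 returns the last coordinate of an $\mathcal N(0,K)$ vector, given that the others equal $X_-$.

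Different units $i$ use independent deadlines and streams, which are also independent of $\mathcal G$. No unit uses the certificate of its own stage. So, given $\mathcal G$, the stage has exactly the law in Proposition 4.1. That law depends only on the queries and earlier values, so the joint law remains correct.

*Bounds.* The leading block of $K$ is $K_{t-1,d}$. Applied to leading blocks, (A.5) gives

$$
Q_{t-1,i}\ge\frac{|u|^2}{1+\eta}\ge|u|^2-\eta|u|^2\ge|u|^2-1 .
$$

Applied to the full matrices, it gives

$$
Q_{t,i}\le X^\top H^{-1}X=|u|^2+z^2\le Q_{t-1,i}+2\max(1,R_i)^2 .
$$

Together with (3.1), this proves (A.1). Finally, $|X|^2\le\operatorname{tr}(K)\,Q_{t,i}\le B_{t,d}\,i^\kappa$, which is (3.2). ∎

*Proof of Theorem 3.1(ii).* By part (i) and Proposition 4.3, $1/\lambda_{\min}(K_{t,d})$ is moderate. The variable $\log(1+E_0^{-1})$ has an exponential tail, so the certificates and the $B_{t,d}$ are moderate. By part (i) and Proposition 4.1, $Q_{t-1,i}$ has a $\chi^2_{t-1}$ law. By (A.3), the selected widths $n_l$ are moderate, uniformly in $i$ and $t\le T$.

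For each call, imagine that the Poisson counts and series lengths of all rounds of Algorithm 1 are drawn in advance, including rounds that are never reached. Let $W$ be one plus the resulting total number of rounds and probes. Given $R$, the number of rounds is Poisson with mean at most $R$. Given the points, the total number of pairs is Poisson with mean at most $2\omega(R)$, because $\omega$ is superadditive. Each pair uses a geometric number of probes. A Poisson variable of mean $\mu$ has $L^p$ norm at most $C(\mu+p)$, so $W$ is moderate by (M2).

We now define bounds $\mathcal C_{t,d,i}$ on the cost of computing $g_{d,i}(q_r)$ for all $r\le t$, giving no credit for stored values in lower layers. For $d=1$, the cost is that of $t(n+1)$ runs of Algorithm 1 and $\mathcal O(T^2n)$ further operations, which is moderate. For $d\ge2$, we may take

$$
\mathcal C_{t,d,i}=\sum_{r\le t}\Big\{CT^3(n_{l(r)}+W_r)+\sum_{j=1}^{n_{l(r)}}\mathcal C_{r,d-1,j}+\sum_{s=1}^{W_r}\mathcal C_{r,d-1,J_{r,s}}\Big\}. \tag{A.6}
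$$

Here $l(r)$, $W_r$ and the probes $J_{r,1},J_{r,2},\dots$ belong to the call $(r,d,i)$.

Suppose that the $\mathcal C_{r,d-1,j}$ are moderate, uniformly in $r$ and $j$. Both they and $n_{l(r)}$ are determined before stage $(r,d)$, while the uniform variables defining the probes are fresh. By (A.4),

$$
\mathbb E\big[\mathcal C_{r,d-1,J_{r,s}}^{\,p}\big]\le\kappa\sum_{j\ge2}(j-1)^{-1-\kappa}\,\mathbb E\big[n_{l(r)}^\kappa\,\mathcal C_{r,d-1,j}^{\,p}\big]\le(1+\kappa)\sup_j\big\|n_{l(r)}^\kappa\,\mathcal C_{r,d-1,j}\big\|_p^p .
$$

So the cost of a probe is moderate, although its index is heavy-tailed. By (M1) and (M2), the variables (A.6) are moderate, uniformly in $t$ and $i$. Induction on $d$ shows that $\sum_{i\le m}\mathcal C_{T,D,i}$ is moderate.

Computing the certificates and the $B_{t,d}$ adds a polynomial number of operations. Keeping the stored values in a list, and searching it at every request, at most squares the total up to a constant. Hence $\mathrm{Cost}_T$ is moderate. ∎

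**Lemma A.1.** *The deadlines $R_i$ are independent exponential variables of mean $50$, and (3.1) holds.*

*Proof.* Put $\mu_i=1/(i(i+1))$, so that $\sum_i\mu_i=1$. Consider independent exponential clocks with rates $\mu_i$. The first rings at a standard exponential time. Its index is independent of that time and has law $(\mu_i)$. The residual times of the other clocks are again independent exponentials with rates $\mu_i$. Multiplying the $i$-th ringing time by $\mu_i$ shows that the $\tilde E_i$ are independent standard exponentials. So the $1-e^{-\tilde E_i}$ are independent and uniform, which gives the law of $(R_i)$.

Since $1-e^{-y}\ge y/(1+y)$ and $\tilde E_i\ge\mu_iE_0$,

$$
R_i\le50\{\log(1+E_0^{-1})+\log(i(i+1))\}.
$$

Finally, $\log(i(i+1))\le1+(4/\kappa)i^{\kappa/2}$. ∎

**Lemma A.2.** *Let $R$ be exponential of mean $50$, independent of the source of pairs. The output $z$ of Algorithm 1 satisfies $|z|\le\max(1,R)$. Its density is proportional to $\chi(z)=\exp(-z^2/2+az^2/2+bz)$.*

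*Proof.* The bound is immediate. The first $P$ coins are well defined because $|\hat az^2/2+\hat bz|\le\omega(|z|)$. For the last coin, note that

$$
-(E-3)^2/4-E-\omega(E)=-E^2/2-9/4. \tag{A.7}
$$

For $E\le1$, it follows that $e^{-(E-3)^2/4-E-2\omega(E)}\ge e^{-7/2}>1/49$. So its heads probability is nonnegative.

Regard $R$ as the first point of an independent Poisson process of rate $1/50$, and superpose the two processes. The gaps are then independent standard exponentials. Each point belongs to the second process with probability $1/50$, independently of the gaps. The algorithm is thus a sequence of independent, identically distributed rounds. With probability $1/50$, a round returns the uniform default. Otherwise it proposes $z$ with density $e^{-|z|}/2$ and tosses the coins.

Given $z$, the first $P$ coins all show heads with probability $\exp(-\omega(E)+az^2/2+bz)$, and $P=0$ with probability $e^{-2\omega(E)}$. By (A.7), the value returned in a single round has sub-probability density

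$$
\frac{49}{50}\Big\{\frac12e^{-9/4}\chi(z)-\frac1{98}\mathbf 1_{\{|z|\le1\}}\Big\}+\frac1{100}\mathbf 1_{\{|z|\le1\}}=\frac{49}{100}e^{-9/4}\chi(z).
$$

Summing over rounds proves the claim. ∎
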